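# Residual Feedback for Demand Estimation: Honest and Adaptive Inference on Symmetric Elasticity Matrices in Dynamic Panels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct an operator-norm confidence ball for the whole matrix of own and cross-price effects of $n$ products. It uses a sequential experiment with bounded price changes over $T$ periods, where $T$ may be far smaller than $n$. We assume that demand is linear in current prices with additive shocks, that the matrix is Slutsky symmetric with bounded norm, and that carryover fades at a known speed. Coverage requires neither sparsity nor an accurate first stage. When forecast errors are sub-Gaussian with a known scale, the radius adapts to the unknown complexity of a single row. For rows with $\sum_j|B_{ij}|^q\le s$, $0\le q\le1$, and geometrically fading carryover, the radius is at most $\sqrt s\,T^{-1/2+q/4}$ up to logarithms. In explicit high-dimensional ranges this rate is minimax up to logarithms, and removing either feedback or symmetry raises the error to at least order $s\,T^{-(1-q)/2}$.

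## 1 Introduction

Repricing a catalog, simulating a merger or designing a subsidy moves many prices at once. The outcome depends on the whole matrix $B$ of price effects, and small errors in its entries can add up. The operator norm measures this accumulated error, because it bounds the error in predicted demand for all price changes simultaneously.

Semenova, Goldman, Chernozhukov and Taddy (2017) estimate price effects in a dynamic panel by regressing sales residuals on price residuals. For cross-price effects they propose to list the price indices suggested by many theories of competition and to assume that few of them matter. Their intervals cover individual coefficients and depend on that assumption. This leaves two questions. How accurately can the whole matrix be learned when products far outnumber periods? Can that accuracy be certified if the listed theories may all be wrong?

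We answer both for a firm that can experiment with its prices. We assume a linear current-price response with additive shocks, a Slutsky symmetric $B$ of norm at most one, and carryover that becomes negligible after a known number $\tau$ of periods. Our design repeatedly uses held-out sales residuals to build the next price changes. It reports a center $\widehat B$ and a radius $\widehat h$, with two guarantees.

1. **Honesty.** The ball covers every such $B$ with the nominal probability, whatever the quality of the first stage and whether or not any listed theory is correct.
2. **Adaptation.** Suppose forecast errors are sub-Gaussian with known scale and $B$ belongs to one of the listed classes. Then, up to logarithms, the radius obeys the entropy bound for predicting the sales of *one* product from $T/\tau$ observations.

For weakly sparse rows we obtain the following errors, omitting logarithms, $\tau$ and the noise level.

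| Rows of $B$ | Feedback and symmetry (minimax rate) | No feedback, or no symmetry (lower bound) |
|---|---|---|
| at most $s$ nonzero entries | $\sqrt{s/T}$ | $s/\sqrt T$ |
| $\sum_j\lvert B_{ij}\rvert^q\le s$ | $\sqrt s\,T^{-1/2+q/4}$ | $s\,T^{-(1-q)/2}$ |
| $\sum_j\lvert B_{ij}\rvert\le1$ | $T^{-1/4}$ | $1$ |

The lower bounds hold under Gaussian noise, in the ranges given in Theorem 3.3. The last row permits a dense matrix with substitutes and complements. There, polylogarithmically many periods give any fixed accuracy with feedback, while order $n$ periods are necessary without it.

**Literature review.** Li et al. (2015) show that logarithmically many randomized experiments estimate a suitably restricted elasticity matrix entry by entry. Operator-norm estimation is harder. Our lower bound without feedback has the same form as the rate for sparse covariance matrices (Bickel and Levina, 2008; Cai and Zhou, 2012). In a single sparse regression, sequential design gains at most logarithmic factors (Arias-Castro et al., 2013), and honest confidence sets under random design cannot generally adapt to sparsity (Nickl and van de Geer, 2013).

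The closest algorithmic work is Jambulapati et al. (2023). They recover spectral approximations of Laplacians and related matrices from polylogarithmically many adaptive matrix-vector products. Amsel et al. (2025) treat general matrix families in Frobenius norm. These are results for computed products, whereas our observations have noise of constant order in every coordinate and bounded inputs.

Our design borrows amplification from the noisy power method (Hardt and Price, 2014), norm certification by random vectors from Dixon (1983), and sample splitting from Chernozhukov et al. (2018). The main new tool is Lemma 3.1. Its use of the imaginary axis to control a sum of noncommuting matrices through ordered products is inspired by Sutter et al. (2017).

**Structure of the paper.** Section 2 gives the model and the design, and Section 3 states the results. Section 4 verifies their conditions in examples. Section 5 treats merger simulation and Section 6 concludes. The main proofs are in Section 7.

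## 2 Set-Up and Motivation

Stack the sales and prices of $n\ge2$ products in $Y_t,P_t\in\mathbb R^n$. For $t=1,\dots,T$, with $T\ge2$, let

$$Y_t=BP_t+e_t(Z_t)+U_t,\qquad P_t=P_t^0+V_t,\qquad V_t\in[-1,1]^n. \tag{2.1}$$

The controls $Z_t$ may contain lagged prices and sales. The function $e_t$ is unknown and includes product effects. The firm's usual rule sets $P_t^0$, and the analyst adds the perturbation $V_t$. Given any first-stage forecast $\widehat l_t$, the sales residual is

$$\tilde Y_t:=Y_t-\widehat l_t=BV_t+\xi_t, \tag{2.2}$$

where $\xi_t=BP_t^0+e_t(Z_t)+U_t-\widehat l_t$.

A *design* chooses $V_t$ from past residuals and the analyst's private random numbers. It is *without feedback* if it uses only those random numbers.

Fix known weights $w_i>0$ and put $\omega=\max_iw_i/\min_iw_i$. We write $\|\cdot\|$ for the norm of the inner product $\langle x,y\rangle=\sum_iw_ix_iy_i$ and for the induced operator norm. A matrix $M$ is called *symmetric* if $w_iM_{ij}=w_jM_{ji}$ for all $i,j$. Equal weights give the usual notions. Fix an error probability $\alpha\in(0,1/2]$.

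**Assumption 2.1 (Slutsky Symmetry).** *The matrix $B$ is symmetric and $\|B\|\le1$.*

**Assumption 2.2 (Fading Carryover).** *We have $\xi_t=f_t(\Omega,V_1,\dots,V_{t-1})$ for unknown measurable functions $f_t$, where $\Omega$ is independent of the analyst's random numbers. Put $\xi_t^0=f_t(\Omega,0,\dots,0)$. For a known integer $\tau\ge1$,*

$$\|\xi_t-\xi_t^0\|_2\le\alpha/\sqrt T$$

*whenever the $\tau-1$ periods preceding $t$ are unperturbed.*

Here $\Omega$ collects all exogenous shocks, and $\xi_t^0$ is the residual that would occur without the experiment. These residuals may have nonzero means and arbitrary dependence across products and time. The current perturbation affects current sales only through $BV_t$.

### 2.1 Motivating Examples

**Example 1 (Quasilinear Utility).** Linear demand generated by quasilinear utility has a slope matrix $D$ with $D=D'$. Measure price $j$ in units $\bar p_j$ and quantity $i$ in units $\bar q_i$. Then $B_{ij}=D_{ij}\bar p_j/\bar q_i$ is symmetric for the known weights $w_i=\bar p_i\bar q_i$.

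**Example 2 (Dominant Own-Price Effects).** Suppose own-price effects are bounded, and each dominates the sum of the absolute cross-price effects in its row. After rescaling, $\sum_j|B_{ij}|\le1$ for every $i$. For symmetric $B$ this implies $\|B\|\le1$, since the norm equals the spectral radius. No entry needs to be zero.

### 2.2 The Design

The analyst lists compact classes $\mathcal B_1,\dots,\mathcal B_K$ of symmetric matrices, one for each theory of competition. We measure their complexity one row at a time.

**Definition 2.1 (Row Entropy).** *For a positive semidefinite $Q$ with diagonal entries at most one, let $\|b\|_Q=(b'Qb)^{1/2}$. Define $\mathcal H(\mathcal B,\delta)$ as the supremum, over $i$ and $Q$, of the logarithm of the least number of $\|\cdot\|_Q$-balls of radius $\delta$ that cover $\{M_{i\cdot}:M\in\mathcal B\}$.*

Choose a noise scale $\sigma\ge1$. For a sufficiently large absolute constant $C_0$, put

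$$L=\lceil C_0\log(n\omega KT/\alpha)\rceil,\qquad J=1152L.$$

Prices are perturbed only in the *active* periods $\tau,2\tau,\dots$. To *measure* a vector $x$ with $\|x\|_\infty\le\sqrt L$, post $V_t=\gamma_tx/\sqrt L$ in the next $m$ active periods and record

$$\frac{\sqrt L}{m}\sum_t\gamma_t(\tilde Y_t+\zeta_t)=Bx+\frac{\sqrt L}{m}\sum_t\gamma_t(\xi_t+\zeta_t). \tag{2.3}$$

The fair signs $\gamma_t$ and the vectors $\zeta_t\sim N(0,\sigma^2I)$ are drawn independently by the analyst.

**Definition 2.2 (Residual Feedback Recipe).** Start from $(\bar B,h)=(0,1)$ and repeat the following stage. On stopping, report the current pair as $(\widehat B,\widehat h)$.

*Preparation.* Set

$$\eta=\frac1{48h},\qquad \nu=\frac h{96L},\qquad \delta=\frac{\nu}{\sqrt{8J}},$$

$$m=\Big\lceil\frac{9\sigma^2L^3}{\nu^2}\Big\rceil,\qquad N=\Big\lfloor\frac{T}{2\tau J^2L^2m}\Big\rfloor,\qquad r=2JN.$$

Stop if $N<8L$. Let $\mathcal W$ consist of the matrices $M$ with $\|M-\bar B\|\le h$ that belong to some $\mathcal B_j$ with $\mathcal H(\mathcal B_j,\delta)\le N/8$. Draw an $n\times r$ matrix $X^{(0)}$ of independent standard normal entries. Set $X^{(1)}=\dots=X^{(L)}=0$, of the same size.

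*Iteration.* For $k=1,\dots,J$:

1. **Rotate.** Multiply all the $X^{(l)}$ on the right by one fresh, uniformly random orthogonal matrix $O_k$.
2. **Check.** Stop if any entry of any $X^{(l)}$ exceeds $\sqrt L$ in absolute value.
3. **Measure.** For each $l<L$, measure every column of $X^{(l)}$ and collect the results in $R^{(l)}$.
4. **Fit.** Let $\widehat B_k$ be the lexicographically first $M\in\mathcal W$ such that, for every $l<L$, the first $N$ columns of $R^{(l)}-MX^{(l)}$ have entries in $[-\nu,\nu]$. If there is none, put $\widehat B_k=\bar B$.
5. **Feed back.** Delete the first $N$ columns of every $X^{(l)}$ and $R^{(l)}$. Then update, simultaneously for $l=1,\dots,L$,
$$X^{(l)}\leftarrow X^{(l)}+\eta\big(R^{(l-1)}-\widehat B_kX^{(l-1)}\big).$$

*Completion.* Replace $(\bar B,h)$ by $(J^{-1}\sum_k\widehat B_k,\ h/2)$.

A stage takes at most $\tau mJLr\le T/L$ periods. It runs only if $h^{-2}\le m\le T$, so there are at most $L$ stages. The recipe therefore respects the horizon, and Step 2 enforces the price bound.

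To see why feedback helps, consider an estimation error $vv'/n$, where $v$ is an unknown sign vector. An independent perturbation is nearly orthogonal to $v$, so the error is almost invisible. The residual nevertheless contains a faint copy of $v$, and posting residuals repeatedly amplifies it. Amplification can also push individual prices out of bounds. Refitting prevents this, and deleting the fitted columns keeps the fit from cancelling the signal.

## 3 Theoretical Results

Throughout, $C$ and $c$ denote positive absolute constants that may change between statements.

### 3.1 Coverage and Radius

Refitting changes the error matrix at every step. The following deterministic inequality converts information about products of these matrices into a bound on their sum.

**Lemma 3.1 (Ordered Products).** *Let $H_1,\dots,H_J$ be symmetric and let $L\ge1$ be an integer. Put $S_k^{(0)}=I$ for all $k$, and for $l\ge1$ define*

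$$S_0^{(l)}=0,\qquad S_k^{(l)}=S_{k-1}^{(l)}+H_kS_{k-1}^{(l-1)}.$$

*If $\sum_k\|H_k\|^2\le2L$ and $\sum_k\|H_kS_{k-1}^{(L)}\|\le2^{L+1}$, then $\|\sum_kH_k\|\le12L$.*

The second hypothesis allows a bound exponential in $L$. A logarithmic $L$ therefore absorbs the factor $\sqrt n$ lost in passing from row norms to the operator norm.

**Theorem 3.1 (Honest Coverage).** *Under Assumptions 2.1 and 2.2, for any $\sigma\ge1$ and any list of classes,*

$$\mathrm P(\|\widehat B-B\|\le\widehat h)\ge1-\alpha.$$

A wrong theory or a poor forecast can make the experiment stop early with a large radius. It does not affect coverage. To bound the radius we add a tail condition.

**Assumption 3.1 (Marginal Tails).** *For all $i,t$, $\mathbb E\exp\{(\xi_{it}^0)^2/\sigma^2\}\le2$.*

**Theorem 3.2 (Reduction to One Row).** *Let Assumptions 2.1, 2.2 and 3.1 hold. Suppose that $B\in\mathcal B_j$ and that $\varepsilon\in(0,1]$ satisfies*

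$$T\ \ge\ C\,\tau L^9\,\frac{\sigma^2}{\varepsilon^2}\Big\{\mathcal H\Big(\mathcal B_j,\frac{\varepsilon}{CL^{3/2}}\Big)+L\Big\}. \tag{3.1}$$

*Then $\mathrm P(\|\widehat B-B\|\le\widehat h\le\varepsilon)\ge1-\alpha$.*

Apart from $\tau$ and logarithms, (3.1) reads $T\varepsilon^2/\sigma^2\ge\mathcal H(\mathcal B_j,\varepsilon)$. This is the usual entropy condition for prediction in one regression (Yang and Barron, 1999). The entropy of the whole matrix class, which can be about $n$ times larger, does not appear. The recipe uses neither $j$ nor $\varepsilon$.

### 3.2 Weakly Sparse Regime

For $q\in[0,1]$ and $s\ge1$, let $\mathcal C(q,s)$ contain the matrices of norm at most one in which every row and every column $b$ satisfies $\sum_j|b_j|^q\le s$. We use the convention $0^0=0$. Put

$$\theta=\sigma\sqrt{\tau/T},\qquad \kappa=s\theta^{-q}.$$

Thus $\theta$ is the noise level for one coefficient and $\kappa$ is the effective sparsity.

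For $a=1,\dots,n$, let $\mathcal S_a$ contain the symmetric matrices of norm at most one in which each row has $\ell_1$ norm at most $a\theta$ outside its $a$ largest entries in absolute value.

**Corollary 3.1 (Adaptation to Sparsity).** *Let Assumptions 2.1, 2.2 and 3.1 hold, and run the recipe with $\mathcal S_1,\dots,\mathcal S_n$. If $B\in\mathcal C(q,s)$, then with probability at least $1-\alpha$,*

$$\|\widehat B-B\|\le\widehat h\le CL^5\sqrt\kappa\,\theta=CL^5\sqrt s\,\Big(\frac{\tau\sigma^2}{T}\Big)^{1/2-q/4}.$$

The design does not depend on $(q,s)$, and its ball remains valid if $B$ is not sparse in any sense.

### 3.3 Lower Bounds

**Theorem 3.3 (Optimality, Feedback and Symmetry).** *Let the weights be equal, let $\tau=1$, and let the $\xi_t$ be independent $N(0,\sigma^2I)$ vectors unaffected by prices.*

*(a) Suppose $1\le\kappa\le n-1$ and $\sqrt\kappa\,\theta\le1$. For every design and estimator, some symmetric $B\in\mathcal C(q,s)$ satisfies*

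$$\mathrm P(\|\widehat B-B\|\ge\sqrt\kappa\,\theta/16)\ge1/8.$$

*(b) Suppose $C\log n\le\kappa\le c\sqrt n$ and $\kappa\theta\le1$. For every design without feedback and every estimator, some symmetric $B\in\mathcal C(q,s)$ satisfies*

$$\mathrm P(\|\widehat B-B\|\ge\kappa\theta/16)\ge1/8. \tag{3.2}$$

*(c) Under the conditions on $\kappa$ in (b), for every design and estimator, (3.2) holds for some $B\in\mathcal C(q,s)$ that need not be symmetric.*

*(d) Suppose $T\le c\sigma^2\sqrt n$. Consider a design without feedback and a ball that covers every symmetric $B$ with $\|B\|\le1$ with probability at least $1-\alpha$. At $B=0$, its radius is at least $1/2$ with probability at least $3/4-2\alpha$.*

Gaussian noise satisfies Assumption 3.1 with $2\sigma$ in place of $\sigma$. Part (a) therefore shows that Corollary 3.1 is optimal up to logarithms, even for point estimation with known $(q,s)$. Parts (b) and (c) show that both feedback and symmetry are needed to gain the factor $\sqrt\kappa$. Part (d) shows that honest adaptation also needs feedback in short panels.

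## 4 Verification of High-Level Conditions

**Example 3 (Stable Nonlinear Dynamics).** Let the state $Z_t$ contain all lags used by consumers, the pricing rule and a forecast trained before the experiment. Write

$$Z_{t+1}=g_t(Z_t,V_t,\Omega),\qquad \xi_t=\varphi_t(Z_t,\Omega).$$

Suppose that, in some metric, $g_t$ is $\rho$-Lipschitz in the state with $\rho<1$, and that a perturbation moves its value by at most $A$. Suppose also that $\varphi_t$ is $A$-Lipschitz into Euclidean space, where $A\ge1$.

The distance $d_t$ between the actual and unperturbed states obeys $d_1=0$ and $d_{t+1}\le\rho d_t+A\,1\{V_t\ne0\}$. After $\tau-1$ unperturbed periods,

$$\|\xi_t-\xi_t^0\|_2\le A^2\rho^{\tau-1}/(1-\rho).$$

For fixed $\rho$ and $A$ polynomial in $n$, Assumption 2.2 thus holds with $\tau=O(\log(nT/\alpha))$. The functions $g_t$ and $\varphi_t$ are never estimated.

**Example 4 (Many Theories of Competition).** As in Example 2 of Semenova et al. (2017), let each product have $d$ known price indices, such as average prices within the nodes of a product hierarchy. Let $\mathcal B$ contain the symmetric matrices of norm at most one in which each row combines at most $s$ of these indices.

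A row lies in one of at most $d^s$ subspaces of dimension at most $s$, and has Euclidean norm at most $\sqrt\omega$. Since $\|b\|_Q\le\sqrt n\|b\|_2$, the volumetric covering bound gives

$$\mathcal H(\mathcal B,\delta)\le s\log d+s\log(1+2\sqrt{n\omega}/\delta). \tag{4.1}$$

If this class is listed and contains $B$, Theorem 3.2 bounds the radius by $CL^{9/2}\sqrt{s(L+\log d)}\,\theta$. The indices may be arbitrarily collinear.

## 5 Application to Merger Simulation

Consider the static demand $y(p)=a+Bp$ and a vector $c$ of marginal costs. In the units of Example 1, product $i$ earns $w_i(p_i-c_i)y_i(p)$. For a partition $\Pi$ of products into firms, let $B_\Pi$ retain only the entries within firms. By symmetry, the Bertrand first-order conditions are

$$a+Bp+B_\Pi(p-c)=0.$$

Let $\widehat p$ solve these equations with $\widehat B$ in place of $B$. Suppose the eigenvalues of $\widehat B$ are at most $-\lambda$, where $\lambda>\widehat h$. On the coverage event of Theorem 3.1, simultaneously for all $\Pi$, $a$ and $c$,

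$$\|p-\widehat p\|\le\frac{\widehat h}{2(\lambda-\widehat h)}\big(\|\widehat p\|+\|\widehat p-c\|\big).$$

Indeed, $M_\Pi$ is the average of $DMD$ over diagonal sign matrices $D$ that are constant within firms. Hence $\|\widehat B_\Pi-B_\Pi\|\le\widehat h$, and the eigenvalues of $B+B_\Pi$ are at most $-2(\lambda-\widehat h)$. Subtracting the two systems gives

$$(B+B_\Pi)(p-\widehat p)=(\widehat B-B)\widehat p+(\widehat B_\Pi-B_\Pi)(\widehat p-c),$$

which proves the bound. One experiment thus controls the error due to estimated slopes in every possible merger.

## 6 Conclusion

Under linearity, Slutsky symmetry, fading carryover and sub-Gaussian forecast errors, feedback lets a firm learn its whole elasticity matrix at the entropy rate for one row, up to logarithms and the carryover length. The same experiment certifies the accuracy attained, without relying on sparsity or on the first stage.

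These results concern statistical rates. The constants and logarithmic powers are too large for direct use at ordinary sample sizes. Finding a feasible fit is a semidefinite problem for the single class of Example 2, but is combinatorial for the list in Corollary 3.1. We leave open nonlinear responses to current prices, approximate symmetry, and carryover that does not fade.

## 7 Appendix

**Notation.** Let $|M|$ be the largest Euclidean norm of a row of $M$. For $n\times n$ matrices,

$$\omega^{-1/2}|M|\le\|M\|\le\sqrt{n\omega}\,|M|. \tag{7.1}$$

Write TV for total variation distance and KL for Kullback–Leibler divergence. Pinsker's inequality states that $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

Each of $n,\omega,K,T,1/\alpha$ is at most $e^{L/C_0}$, and $L\ge C_0$. Consequently, for fixed $c>0$, any fixed polynomial in $n,\omega,K,T,L$ times $e^{-cL}$ is at most $\alpha/4$ once $C_0$ is large enough. We use this finitely many times.

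### 7.1 Proofs of the Main Results

**Proof of Lemma 3.1.** Extend the inner product to $\mathbb C^n$, linearly in its second argument, and put $M_k(z)=\sum_{l=0}^Lz^lS_k^{(l)}$. Then $M_0=I$ and

$$M_k(z)=(I+zH_k)M_{k-1}(z)-z^{L+1}H_kS_{k-1}^{(L)}.$$

For real $y$, symmetry gives

$$\|I+\mathrm iyH_k\|=(1+y^2\|H_k\|^2)^{1/2}\le\exp(y^2\|H_k\|^2/2).$$

Unrolling the recursion shows that, for $|y|\le1/2$,

$$\|M_J(\mathrm iy)\|\le e^{Ly^2}\Big(1+2^{-L-1}\sum_k\|H_kS_{k-1}^{(L)}\|\Big)\le2e^{Ly^2}.$$

For a real unit vector $v$, define

$$f(y)=(1-y^2)^L\operatorname{Im}\langle v,M_J(\mathrm iy)v\rangle.$$

This real polynomial has degree at most $3L$, and $|f|\le2$ on $[-1/2,1/2]$. Since $S_J^{(1)}=\sum_kH_k$, we have $f'(0)=\langle v,\sum_kH_kv\rangle$.

Bernstein's inequality states that a real polynomial $p$ of degree at most $D$ satisfies $|p'(0)|\le D\max_{[-1,1]}|p|$ (Borwein and Erdélyi, 1995, Chapter 5). Applied to $p(u)=f(u/2)$, it gives $|f'(0)|\le12L$. Since $\sum_kH_k$ is symmetric, maximizing over $v$ proves the lemma. ∎

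**Proof of Theorem 3.1.**

*Step 1: Removing carryover.* Call the experiment *ideal* if $\xi_t$ is replaced by $\xi_t^0$. By Lemma 7.1, it suffices to bound its failure probability by $\alpha/2$.

The periods assigned to each measurement are deterministic. In the ideal experiment, the error in (2.3) depends only on $\Omega$, the signs and the $\zeta_t$. We may therefore continue a stage formally after a failed check, defining measurements by the right side of (2.3). This continuation agrees with the recipe until the recipe stops.

*Step 2: Independence of the held-out columns.* Fix a stage that is run. Let $X_k^{(l)}$ denote the matrices after iteration $k$, and put $G_k=X_k^{(0)}$ and $H_k=\eta(B-\widehat B_k)$. Split $O_k=(O_k^{\rm fit},O_k^{\rm out})$ after its first $N$ columns. Then $G_k=G_{k-1}O_k^{\rm out}$ and, for $l\ge1$,

$$X_k^{(l)}=\big(X_{k-1}^{(l)}+H_kX_{k-1}^{(l-1)}\big)O_k^{\rm out}+\eta E_k^{(l-1)}, \tag{7.2}$$

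where $E_k^{(l-1)}$ contains the measurement errors of the retained columns.

Let $\mathcal A_0$ be generated by $\Omega$, all signs, all $\zeta_t$, all rotations, and the Gaussian matrices of earlier stages. Let $\mathcal A_k$ be generated by $\mathcal A_{k-1}$ and $G_{k-1}O_k^{\rm fit}$. With $S_k^{(l)}$ as in Lemma 3.1, we claim that:

- given $\mathcal A_k$, the entries of $G_k$ are independent standard normal;
- $H_1,\dots,H_k$ are $\mathcal A_k$-measurable;
- $X_k^{(l)}=S_k^{(l)}G_k+F_k^{(l)}$, where $F_k^{(l)}$ is $\mathcal A_k$-measurable.

These statements hold at $k=0$. Suppose they hold at $k-1$. By rotation invariance, $G_{k-1}O_k^{\rm fit}$ and $G_{k-1}O_k^{\rm out}$ are independent standard Gaussian matrices given $\mathcal A_{k-1}$. This proves the first statement. The fitted columns are

$$S_{k-1}^{(l)}G_{k-1}O_k^{\rm fit}+F_{k-1}^{(l)}O_k^{\rm fit}.$$

They and their measurements are $\mathcal A_k$-measurable, which proves the second. Substitution in (7.2) proves the third.

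*Step 3: What a passed check certifies.* Given $\mathcal A_{k-1}$, entry $(i,1)$ of $X_{k-1}^{(L)}O_k$ is normal. Its standard deviation is the Euclidean norm of row $i$ of $S_{k-1}^{(L)}$. If that norm exceeds $2^{L/2}$, the entry falls in $[-\sqrt L,\sqrt L]$ with conditional probability at most $\sqrt L\,2^{-L/2}$, whatever its mean.

Take a union bound over $i$, $k$ and stages. Outside an event of probability at most $nJL^{3/2}2^{-L/2}\le\alpha/4$, every completed stage satisfies

$$|S_{k-1}^{(L)}|\le2^{L/2},\qquad k=1,\dots,J. \tag{7.3}$$

*Step 4: Halving the error.* Suppose such a stage starts with $\|B-\bar B\|\le h$. Every $\widehat B_k$ is symmetric and within $h$ of $\bar B$, so $\|H_k\|\le2\eta h=1/24$. By (7.1) and (7.3),

$$\sum_k\|H_k\|^2\le\frac J{576}=2L,\qquad \sum_k\|H_kS_{k-1}^{(L)}\|\le J\sqrt{n\omega}\,2^{L/2}\le2^{L+1}.$$

Lemma 3.1 gives

$$\Big\|B-\frac1J\sum_k\widehat B_k\Big\|\le\frac{12L}{\eta J}=\frac h2.$$

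The initial ball contains $B$, so by induction the reported ball does too. The ideal experiment therefore fails with probability at most $\alpha/4$. ∎

**Proof of Theorem 3.2.** Work in the ideal experiment, with the notation above. For $\varepsilon<h\le1$ we have $m\le C'\sigma^2L^5/\varepsilon^2$ and $\delta\ge\varepsilon/(96^2L^{3/2})$, where $C'$ is absolute. For $C$ large, (3.1) therefore gives

$$N\ge8L,\qquad \mathcal H(\mathcal B_j,\delta)\le N/8.$$

Consider a stage with $h>\varepsilon$ whose starting ball contains $B$. Then $B\in\mathcal W$. We show that the stage is completed with high probability.

*Step 1: Measurement errors.* Let $\bar\xi_t=\xi_t^0+\zeta_t$. The triangle inequality for the sub-Gaussian Orlicz norm gives $\mathbb E\exp\{\bar\xi_{it}^2/(9\sigma^2)\}\le2$. For one coordinate of one measurement, put $Z=\sum_t\gamma_t\bar\xi_{it}/(3\sigma\sqrt m)$. Averaging over the signs and then using convexity,

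$$\mathbb Ee^{\pm Z}\le\mathbb E\exp\Big(\frac1m\sum_t\frac{\bar\xi_{it}^2}{18\sigma^2}\Big)\le2.$$

Hence $\mathrm P(|Z|>L)\le4e^{-L}$. Except with probability $4nTe^{-L}$, all measurement errors in the stage are at most $3\sigma L^{3/2}/\sqrt m\le\nu$ in absolute value.

On this event $B$ is feasible in every fit. Thus $\widehat B_k\in\mathcal W$ and, for $l<L$,

$$|(B-\widehat B_k)X_{k-1}^{(l)}O_k^{\rm fit}|\le2\nu\sqrt N. \tag{7.4}$$

*Step 2: From the fitted columns to all columns.* Fix $k$, $l<L$ and a row $i$. Condition on everything that precedes the draw of $O_k$. Write $X=X_{k-1}^{(l)}$ and suppose $|X|\le2\sqrt r$. The matrix $X$ has between $r/2$ and $r$ columns, and $Q=XX'/(4r)$ has diagonal entries at most one.

By the definition of $\mathcal W$, its $i$th rows admit a $\delta$-net in $\|\cdot\|_Q$ of size at most $Ke^{N/8}$. So for each $M\in\mathcal W$ there is a row vector $b$ in the net with

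$$\|(M_{i\cdot}-b)X\|_2\le2\sqrt r\,\delta=\nu\sqrt N. \tag{7.5}$$

By Lemma 7.2(b), except with probability $Ke^{N/8-N/4}\le Ke^{-L}$, every $b$ in the net satisfies

$$\|(B_{i\cdot}-b)X\|_2\le2\sqrt{r/N}\,\|(B_{i\cdot}-b)XO_k^{\rm fit}\|_2.$$

Choose $b$ for $M=\widehat B_k$. By (7.4) and (7.5), the last norm is at most $3\nu\sqrt N$. Using (7.5) once more, and arguing in this way for every row, we obtain

$$|(B-\widehat B_k)X|\le6\nu\sqrt r+\nu\sqrt N\le7\nu\sqrt r. \tag{7.6}$$

*Step 3: The checks are passed.* The chi-square bound $\mathrm P(\chi_r^2>4r)\le e^{-r/2}$ gives $|G_0|\le2\sqrt r$, except with probability $ne^{-L}$. Rotating and deleting columns cannot increase row norms, so $|G_k|\le2\sqrt r$ for all $k$.

Suppose $|X_{k-1}^{(l)}|\le2\sqrt r$ at every level. Outside the exceptional events of Steps 1 and 2, equations (7.2) and (7.6) give, for $l\ge1$,

$$|X_k^{(l)}|\le|X_{k-1}^{(l)}|+8\eta\nu\sqrt r=|X_{k-1}^{(l)}|+\frac{2\sqrt r}{J}.$$

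These levels start at zero, so by induction the bound $2\sqrt r$ persists throughout the stage. Whenever it holds before a rotation, Lemma 7.2(a) shows that a given rotated entry exceeds $\sqrt L$ in absolute value with conditional probability at most $2e^{-L/16}$. At most $nJ(L+1)r\le2nT$ entries are checked in the stage.

*Step 4: Conclusion.* Over all stages, the exceptional events above have total probability at most

$$L\big(4nTe^{-L}+nJLKe^{-L}+ne^{-L}+4nTe^{-L/16}\big)\le\alpha/4.$$

Exclude also the event of probability at most $\alpha/4$ from the preceding proof. Then every ball contains $B$, and every stage with $h>\varepsilon$ is completed. Hence $\|\widehat B-B\|\le\widehat h\le\varepsilon$. Passing to the actual experiment costs at most $\alpha/2$, by Lemma 7.1. ∎

**Proof of Corollary 3.1.** A row of a matrix in $\mathcal S_a$ is the sum of an $a$-sparse vector of Euclidean norm at most $\sqrt\omega$ and a vector $b$ with $\|b\|_1\le a\theta$. By the argument for (4.1) and the bound $\theta\ge T^{-1/2}$, the first summands have a $\theta$-net in $\|\cdot\|_Q$ of logarithmic size at most $CaL$.

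For the second summand we use Maurey's sampling argument. Write $b$ as the mean of a random vector taking values in $\{0,\pm a\theta e_1,\dots,\pm a\theta e_n\}$, where the $e_j$ are the coordinate vectors. An average of $a$ independent copies has expected squared $\|\cdot\|_Q$-distance at most $a\theta^2$ from $b$. There are at most $(2n+1)^a$ such averages. Together these bounds give

$$\mathcal H(\mathcal S_a,2\sqrt a\,\theta)\le CaL.$$

Thus (3.1) holds for $\mathcal S_a$ with $\varepsilon=C'L^5\sqrt a\,\theta$ and $C'$ large. If this value exceeds one, Theorem 3.1 and $\widehat h\le1$ already give the conclusion of Theorem 3.2.

For the same reason we may assume $\theta\le1$, so that $\kappa\ge1$. A row of $B\in\mathcal C(q,s)$ has at most $\kappa$ entries exceeding $\theta$ in absolute value. Its other entries have absolute sum at most $s\theta^{1-q}=\kappa\theta$. Hence $B\in\mathcal S_a$ for $a=\min\{n,\lceil\kappa\rceil\}\le2\kappa$. ∎

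**Proof of Theorem 3.3.** We use the fact that a guess between two equally likely laws errs with probability at least $(1-\mathrm{TV})/2$.

*Part (a).* This is Assouad's argument, as used for sequential designs by Arias-Castro et al. (2013). Let $k=\lfloor\kappa\rfloor$. Let $b$ have independent fair entries $\pm\theta/4$ in coordinates $2,\dots,k+1$, and zeros elsewhere. The matrix $B=e_1b'+be_1'$ is symmetric and belongs to $\mathcal C(q,s)$.

Changing one sign changes $BV_t$ by a vector of squared norm at most $\theta^2/2$. By the chain rule, the two laws have $\mathrm{KL}\le T\theta^2/(4\sigma^2)=1/4$, so $\mathrm{TV}\le1/2$.

Guess the signs from the first column of $\widehat B$, and let $D\le k$ be the number of mistakes. Then $\mathbb ED\ge k/4$, so $\mathrm P(D\ge k/8)\ge1/7$. On that event,

$$\|\widehat B-B\|\ge(\theta/4)\sqrt{k/8}\ge\sqrt\kappa\,\theta/16.$$

Some value of $b$ has at least the average error probability.

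*Parts (b) and (c), Step 1: The prior.* Let $d=\lfloor n/2\rfloor$ and $k=\lfloor\kappa/3\rfloor$. Draw $u,v\in\{\pm1\}^d$ uniformly, and draw indices $j(i,a)\in\{1,\dots,d\}$ uniformly for $i\le d$ and $a\le k$, all independently. Let $A$ have rows $A_i'$, where

$$A_i=u_i\theta\sum_{a=1}^kv_{j(i,a)}e_{j(i,a)}.$$

Then $Av=k\theta u$. Take

$$B=\begin{pmatrix}0&A\\A'&0\end{pmatrix}\ \text{ in (b)},\qquad B=\begin{pmatrix}0&0\\A'&0\end{pmatrix}\ \text{ in (c)},$$

adding a zero row and column if $n$ is odd.

Each index is drawn a binomial number of times with mean $k$. By the Chernoff bound, no index is drawn more than $3k$ times, except with probability $de^{-k}\le1/8$. Outside that event, every row and column $b$ has $\sum_j|b_j|^q\le3k\theta^q\le s$ and $\|b\|_1\le3k\theta\le1$. Hence $B\in\mathcal C(q,s)$.

*Step 2: The signs $u_i$ are hidden.* Fix $i$. Reveal $v$, the analyst's random numbers, and all rows of $A$ except the $i$th. Subtract their known contributions from the data.

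In (b), the remaining informative observations in period $t$ are noisy versions of $\sum_jA_{ij}V_{t,d+j}$ and $V_{ti}A_i$. Together they have the form

$$WA_i+N(0,\sigma^2I), \tag{7.7}$$

where every column of $W$ satisfies $\|W_j\|_2^2\le2T$. Because there is no feedback, $W$ is independent of $(u,v,A)$.

In (c), only noisy versions of $V_{ti}A_i$ remain. These can be simulated from $T$ independent copies of $A_i+N(0,\sigma^2I)$: multiply copy $t$ by $V_{ti}$ and add independent $N(0,(1-V_{ti}^2)\sigma^2I)$ noise. The simulation is valid under any feedback rule. So it again suffices to consider (7.7), now with a deterministic $W$.

Let $\Lambda_j^\pm$ be the likelihood ratio of $N(\pm\theta W_j,\sigma^2I)$ with respect to $N(0,\sigma^2I)$, and let $\mathbb E_0$ denote expectation under the latter. Pass from $u_i=1$ to $u_i=-1$ by changing the signs of the $k$ summands one at a time. Adding the other, independent summands cannot increase total variation. Therefore, given $v$,

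$$\mathrm{TV}\le\frac k2\,\mathbb E_0\Big|\frac1d\sum_jv_j(\Lambda_j^+-\Lambda_j^-)\Big|.$$

We have $\mathbb E_0(\Lambda_j^+-\Lambda_j^-)^2\le2\exp(\theta^2\|W_j\|_2^2/\sigma^2)\le2e^2$. Averaging over the independent signs $v_j$ and using Cauchy–Schwarz gives $\mathbb E\,\mathrm{TV}\le2k/\sqrt d$. For $c$ small, every guess of $u_i$ thus errs with probability at least $1/2-k/\sqrt d\ge7/16$.

*Step 3: The loss.* Let $\widehat A$ be the transpose of the lower left block of $\widehat B$. Guess $u$ by the signs of $\widehat Av$, and let $D$ count the mistakes. Step 2 gives $\mathbb ED\ge7d/16$, so $\mathrm P(D\ge d/4)\ge1/4$. On that event,

$$\|\widehat B-B\|\ge\frac{\|(\widehat A-A)v\|_2}{\sqrt d}\ge k\theta\sqrt{D/d}\ge\frac{\kappa\theta}{12}.$$

With probability at least $1/8$, this holds and $B\in\mathcal C(q,s)$. Some matrix in that class, of the required form, therefore satisfies (3.2).

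*Part (d).* Let $B_v=vv'/n$, with $v$ uniform on $\{\pm1\}^n$. Condition on the design and put $\Gamma=\sum_tV_tV_t'$. By Markov's inequality, $v'\Gamma v\le10nT$ with probability at least $0.9$.

Condition the prior on this event, and let $u,v$ be independent draws from the result. Put $\lambda=10T/(\sigma^2\sqrt n)$. The chi-square divergence of the resulting mixture from the law $\mathrm P_0$ at $B=0$ is

$$\mathbb E\exp\Big\{\frac{(u'v)(u'\Gamma v)}{n^2\sigma^2}\Big\}-1\le\mathbb E\big(e^{\lambda|u'v|/\sqrt n}-1\big).$$

For $\lambda\le1$ and $z\ge0$ we have $e^{\lambda z}-1\le\lambda e^z$. Without conditioning, $\mathbb Ee^{|u'v|/\sqrt n}\le2\sqrt e$. The divergence is therefore at most $2\sqrt e\,\lambda/0.81\le5\lambda$. For $c$ small, the unconditioned mixture is within total variation $0.1+\tfrac12\sqrt{5\lambda}\le1/4$ of $\mathrm P_0$.

Since $\|B_v\|=1$, a ball of radius below $1/2$ that contains zero excludes every $B_v$. This event has probability at most $\alpha$ under the mixture, and hence at most $\alpha+1/4$ under $\mathrm P_0$. Under $\mathrm P_0$ the ball misses zero with probability at most $\alpha$. Thus $\mathrm P_0(\widehat h<1/2)\le2\alpha+1/4$. ∎

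### 7.2 Supplementary Lemmas

**Lemma 7.1 (Removing Carryover).** *Under Assumption 2.2, the laws of $(\widehat B,\widehat h)$ in the actual and ideal experiments are within total variation $\alpha/2$.*

*Proof.* Condition on $\Omega$ and on all the analyst's random numbers except the $\zeta_t$. The recipe then depends only on the vectors $\tilde Y_t+\zeta_t$ from active periods. Given its predecessors, each such vector is normal with covariance $\sigma^2I$ in both experiments.

Every active period follows $\tau-1$ unperturbed periods, so the two conditional means differ by at most $\alpha/\sqrt T$ in Euclidean norm. The chain rule gives $\mathrm{KL}\le\alpha^2/(2\sigma^2)\le\alpha^2/2$. Pinsker's inequality completes the proof. ∎

**Lemma 7.2 (Random Rotations).** *Let $O$ be a uniformly random $p\times p$ orthogonal matrix, and let $x\ne0$ be a fixed row vector.*

*(a) For each $j$ and $u>0$, $\mathrm P(|(xO)_j|>u)\le2\exp\{-pu^2/(2\|x\|_2^2)\}$.*

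*(b) If $O^{\rm fit}$ consists of the first $N<p$ columns, then*

$$\mathrm P\big(\|xO^{\rm fit}\|_2\le\tfrac12\sqrt{N/p}\,\|x\|_2\big)\le e^{-N/4}.$$

*Proof.* The vector $xO/\|x\|_2$ is uniform on the sphere. Part (a) is the spherical cap bound of Ball (1997, Lemma 2.2). For (b), Dasgupta and Gupta (2003, Lemma 2.2) show that the squared norm of its first $N$ coordinates is at most $\beta N/p$ with probability at most $\exp\{N(1-\beta+\log\beta)/2\}$, for $0<\beta<1$. Take $\beta=1/4$. ∎
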